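# A Polynomial Time Algorithm for Submodular Minimization with Congruency Constraints of Any Fixed Modulus: Seeds for Minimum Cut, Rayleigh Ratio, and Difference Constraints

Claude

*Autonomous unpublished manuscript*

We show that, for every fixed integer $M$, a submodular function can be minimized in strongly polynomial time over the sets whose weight has a prescribed residue modulo $M$. Nägele, Sudakov, and Zenklusen proved this for prime powers and left the other moduli open. Their proof technique is known to fail already for $M=6$. Our result holds for a constraint in any fixed finite abelian group. It follows from a structural theorem: every optimal solution becomes an *unconstrained* minimizer once $O(M\log^3 M)$ of its elements, and as many elements of its complement, are fixed as seeds. The running time on $n$ elements is thus $n^{O(M\log^3M)}$. For deterministic algorithms with a value oracle, this exponent is optimal up to the logarithmic factors.

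For every fixed modulus we obtain exact, deterministic, polynomial time algorithms for three further problems. These are the congruency-constrained minimum cut problem, the discrete Rayleigh ratio problem with its orthogonality constraint imposed modulo $M$, and congruency-constrained integer programming on difference constraints when the linear relaxation has an optimum.

*Subject classifications:* submodular minimization; congruency constraints; parametric cut; seeds; Rayleigh ratio.

## 1. Introduction

Hochbaum (2013) formulated normalized cut and related NP-hard partitioning problems as the minimization of a Rayleigh ratio on two-valued variables under a single linear equation, the *orthogonality* constraint. She showed that without this equation the problem is solved by a parametric minimum cut, once a *seed* node is fixed on each side of the partition. The hardness therefore comes from the equation, and one may ask how much of it a flow algorithm can retain.

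An equation in integers holds exactly when it holds modulo every $M$. We prove that it can be retained modulo any fixed $M$, and that this requires only a constant number of additional seeds. The only property of cuts that we use is submodularity. The result therefore settles the general question, raised by Nägele et al. (2019), of whether submodular minimization with a congruency constraint is polynomial for every fixed modulus.

### 1.1. Notation

Let $V$ be a set of $n$ elements. We write $\bar S=V\setminus S$ and $A+z=A\cup\{z\}$. A *ring family* $\mathcal R\subseteq 2^V$ is a nonempty family closed under union and intersection. A function $f:\mathcal R\to\mathbb R$ is *submodular* if
$$f(S\cup S')+f(S\cap S')\le f(S)+f(S')\qquad\text{for all }S,S'\in\mathcal R .$$
Its minimizers form a ring family, so it has a unique smallest minimizer. We assume that $f$ is given by a value oracle, and that $\mathcal R$ is given by its smallest and largest members and the implications between elements. The smallest minimizer can then be found in strongly polynomial time (Grötschel et al. 1988, Schrijver 2000, Iwata et al. 2001).

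For a connected graph $G=(V,E)$ with $m$ edges and weights $w_{ij}\ge0$, the capacity of a cut is $C(S,\bar S)$ and the Laplacian is $\mathcal L$. We let $T(n,m)=O(mn\log(n^2/m))$ be the complexity of the parametric cut algorithm of Gallo et al. (1989).

Let $\Gamma$ be a finite abelian group of exponent $M$, such as $\mathbb Z_M$ or $\mathbb Z_M^j$. Each $i\in V$ has a *label* $\gamma_i\in\Gamma$, and the label of a set is $\gamma(S)=\sum_{i\in S}\gamma_i$. For $|\Gamma|\ge2$ define
$$
\begin{gathered}
L=\lfloor\log_2|\Gamma|\rfloor,\qquad \sigma=\min\{|\Gamma|-1,\;4ML^2\},\qquad \tau=\sigma L,\\
h=\lceil 6\tau\ln(3\tau)\rceil,\qquad \ell=4\tau+h,\qquad k(\Gamma)=L\ell .
\end{gathered}\tag{1}
$$
For the trivial group let $k(\Gamma)=0$. Then $k(\mathbb Z_M)=O(M\log^3M)$, and in general $k(\Gamma)=O(M\log^5|\Gamma|)$.

### 1.2. The Problems and Applications

Our main problem is *congruency-constrained submodular minimization*. For a target $r\in\Gamma$ it is
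$$\text{(CCSM)}\qquad \min\{f(S): S\in\mathcal R,\ \gamma(S)=r\}.$$
The basic case is the constraint $|S|\equiv r \pmod M$. Taking $\Gamma$ to be a product of cyclic groups gives several weighted congruences, with possibly different moduli. When $f$ is the cut function of a directed or undirected graph and $\mathcal R=\{S:s\in S,\ t\notin S\}$, this is the *congruency-constrained minimum cut* problem. It generalizes minimum odd cut.

For the Rayleigh ratio, let $Q$ be the diagonal matrix of positive integer node weights $q_i$. Let $b=b_1/b_2$, with integers $b_1\ge0$ and $b_2>0$. Encode $S$ by $y_i=1$ on $S$ and $y_i=-b$ on $\bar S$. The *modular Rayleigh problem* is
$$\min_{\emptyset\ne S\subsetneq V}\ \frac{\mathbf y^T\mathcal L\mathbf y}{\mathbf y^TQ\mathbf y}=\frac{(1+b)^2C(S,\bar S)}{q(S)+b^2q(\bar S)}\qquad\text{subject to}\quad b_2\,\mathbf y^TQ\mathbf 1\equiv0\pmod M. \tag{2}$$
For $M=1$ this is the discrete Rayleigh ratio (DRR) problem of Hochbaum (2013). For $M>(b_1+b_2)q(V)$ the congruence is the orthogonality constraint itself.

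A third problem is integer programming on difference constraints with a congruence:
$$\min\Big\{\mathbf c^T\mathbf x:\ x_i-x_j\le u_{ij}\ \text{ for }(i,j)\in\mathcal A,\ \ x_0=0,\ \ \sum_{i=1}^n x_i\gamma_i=r,\ \ \mathbf x\text{ integer}\Big\}. \tag{3}$$
Here $\mathcal A$ is a set of arcs on $\{0,\dots,n\}$ and the $u_{ij}$ are integers. After a unimodular change of variables, (3) covers every constraint matrix that is the transpose of a network matrix. It is one of the base cases in the decomposition approach to integer programs with bounded subdeterminants (Artmann et al. 2017, Nägele et al. 2024).

### 1.3. Previous Work on Congruency Constraints

Padberg and Rao (1982) solved minimum odd cut. Grötschel et al. (1988) minimized submodular functions over *triple families*, and Goemans and Ramakrishnan (1995) over the more general *parity families*. These results allow one residue to be *excluded*, so they allow a residue to be prescribed only when $M=2$.

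The closest work is that of Nägele et al. (2019). They solved the case $|S|\equiv r\pmod M$ in time $n^{2M+O(1)}$ when $M$ is a prime power, and extended this to several congruences with the same prime power modulus. Their algorithm tries all choices of at most $M-1$ seeds on each side. We use the same algorithm with more seeds. Our contribution is the proof that it is correct for all moduli. For prime powers, their bound remains better than ours.

Their analysis shows that a failure of the algorithm would produce an intersection-closed set system with certain covering and residue properties. They then rule out such systems. For moduli that are not prime powers these systems do exist, as Gopi observed (see Nägele et al. 2019, Brakensiek et al. 2019). They come from the low-degree polynomials of Barrington et al. (1994).

For arbitrary fixed moduli, Nägele and Zenklusen (2020) gave a randomized approximation scheme for undirected cuts. Problem (3) was solved for prime power moduli by Nägele et al. (2024). Its feasibility version was solved for fixed finite abelian groups by Nägele et al. (2025). To our knowledge, no exact polynomial time algorithm for $M=6$ was known for any of the optimization problems in §1.2.

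### 1.4. Summary of Main Contributions

1. Every optimal solution of CCSM is an unconstrained minimizer after at most $k(\Gamma)$ seeds are fixed on each side (Theorem 1).
2. For every fixed $\Gamma$, CCSM is solvable in strongly polynomial time (Theorem 3). This includes the directed and undirected cut problems.
3. For every fixed modulus, problem (2) is solvable in polynomial time. So is problem (3) for every fixed $\Gamma$, when its linear relaxation has an optimum (Corollaries 1 and 2).

### 1.5. Overview and Organization of Paper

In §2 we reduce the seed theorem to a statement about the subsets of an optimal solution. Its proof, in §§3 and 4, runs as follows.

If few seeds do not suffice, there are many disjoint regions that can be dropped at negligible cost. In each region we choose a few points in advance. Any piece of the region that contains these points has subsets, of at most about twice its cost, whose labels generate $\Gamma$. The minimizer containing all the chosen points is still much cheaper than the optimum. We remove its pieces in the more expensive half of the regions. The savings pay for adjusting its pieces in the other half until the label is correct, which contradicts optimality. This exchange uses the values of $f$, and these are lost in the passage to set systems.

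Section 5 gives the algorithms and the lower bound on the exponent. Section 6 concludes.

## 2. The Constrained and Seeded Problems and Their Relationship

For disjoint $A,B\subseteq V$, the *seeded problem* is
$$\min\{f(S):S\in\mathcal R,\ A\subseteq S\subseteq V\setminus B\}. \tag{4}$$
It has no congruency constraint.

**THEOREM 1.** *Let $S^*$ be an optimal solution of CCSM. There are $A\subseteq S^*$ and $B\subseteq V\setminus S^*$, each of size at most $k(\Gamma)$, such that $S^*$ is optimal for (4). If $S^*$ is inclusion-minimal among the optimal solutions of CCSM, the seeds can be chosen so that $S^*$ is the smallest minimizer of (4).*

We derive this from a one-sided statement, which is proved in §4.

**THEOREM 2.** *Let $U$ be a finite set with labels in $\Gamma$. Let $f$ be submodular on $2^U$ with $f(U)=0$, and suppose that*
$$\gamma(S)=\gamma(U)\ \Longrightarrow\ f(S)\ge0. \tag{5}$$
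*Then there is $A\subseteq U$ with $|A|\le k(\Gamma)$ such that $f(S)\ge0$ for all $S\supseteq A$.*

PROOF OF THEOREM 1. First let $\mathcal R=2^V$. Apply Theorem 2 to $S\mapsto f(S)-f(S^*)$ on $U=S^*$ to obtain $A$. Apply it to $X\mapsto f(V\setminus X)-f(S^*)$ on $U=V\setminus S^*$ to obtain $B$. In both cases (5) follows from the optimality of $S^*$. If $A\subseteq S\subseteq V\setminus B$, then both $S\cap S^*$ and $S\cup S^*$ have value at least $f(S^*)$. Hence
$$f(S)\ge f(S\cap S^*)+f(S\cup S^*)-f(S^*)\ge f(S^*).$$

Now let $\mathcal R$ be any ring family. Remove the elements that lie in all members or in none, adjusting $r$, so that $\emptyset,V\in\mathcal R$. Let $\hat S$ be the smallest member containing $S$, and take $\mu>\max f-\min f$. Define
$$\tilde f(S)=f(\hat S)+\mu|\hat S|-\mu|S|.$$
The function $f(\cdot)+\mu|\cdot|$ is monotone and submodular on $\mathcal R$. Also $\widehat{S\cup S'}=\hat S\cup\hat S'$ and $\widehat{S\cap S'}\subseteq\hat S\cap\hat S'$. So $\tilde f$ is submodular on $2^V$. It equals $f$ on $\mathcal R$ and exceeds $\max f$ elsewhere, and the first case applies to it.

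Finally, suppose $S^*$ is inclusion-minimal. Put $c_i=1$ on $S^*$ and $c_i=n+1$ elsewhere. Choose $\delta>0$ so that $\delta c(V)$ is smaller than every positive difference between values of $f$. Every other optimal solution has an element outside $S^*$, so $S^*$ remains optimal for $f+\delta c$. Take the seeds for this function. In (4), the set $S^*$ is then a minimizer of $f$ with least $c$-value, so it is the smallest minimizer. Q.E.D.

## 3. The Labels of Low-Cost Sets

Throughout this section $|\Gamma|\ge2$. The first lemma is a standard sumset growth argument. Sumset growth was applied to congruency-constrained cuts, through the Cauchy–Davenport theorem, by Nägele and Zenklusen (2020).

**LEMMA 1.** *If each of $R_1,\dots,R_\sigma\subseteq\Gamma$ contains $0$ and generates $\Gamma$, then $R_1+\dots+R_\sigma=\Gamma$.*

PROOF. Let $R$ be one of these sets, and let $\emptyset\ne\Sigma\subsetneq\Gamma$. Since $\Sigma$ cannot be invariant under a generating set, $\Sigma+R\supsetneq\Sigma$. Thus $|\Gamma|-1$ summands suffice.

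For the other bound, suppose $|\Sigma|\le|\Gamma|/2$, and put $\varphi(x)=|(\Sigma+x)\setminus\Sigma|$. Then $\varphi(x+y)\le\varphi(x)+\varphi(y)$. The average of $\varphi$ over $\Gamma$ is $|\Sigma|(1-|\Sigma|/|\Gamma|)\ge|\Sigma|/2$. At most $L$ elements of $R$ generate $\Gamma$, so every $x$ is a sum of at most $ML$ terms from $R$. It follows that
$$|\Sigma+R|\ge\Big(1+\frac1{2ML}\Big)|\Sigma|.$$
Until it exceeds $|\Gamma|/2$, the size of the sum therefore doubles with every $2ML$ summands. Since $2^L>|\Gamma|/2$, any $2ML^2$ summands cover more than half of $\Gamma$. The sum of two sets that each cover more than half of $\Gamma$ is $\Gamma$. Q.E.D.

For the rest of this section, $\Omega$ is a finite set with labels in $\Gamma$, and $g$ is a *nonnegative* submodular function on $2^\Omega$. For $\theta\ge0$, two elements lie in the same *$\theta$-cell* if every $X$ with $g(X)\le\theta$ contains both or neither. The $\theta$-cells partition $\Omega$, and the partition becomes finer as $\theta$ grows.

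Isolating one cell may take many sets of cost $\theta$, and their costs add up under intersection. The next lemma shows that this accumulation does not affect which labels can be generated. Its proof adapts the argument for triple families (Grötschel et al. 1988, Goemans and Ramakrishnan 1995).

**LEMMA 2.** *Let $W\subseteq\Omega$ satisfy $g(W)\le\theta$. Let $H$ be the subgroup generated by*
$$\{\gamma(Y):Y\subseteq W,\ g(Y)\le2\theta\}.$$
*Then every $\theta$-cell that meets $W$ has its label in $H$.*

PROOF. Write $u\to v$ if every $X$ with $g(X)\le\theta$ that contains $u$ also contains $v$. This relation is reflexive and transitive. Let $\mathcal F$ be the ring family of subsets of $W$ that are closed under it. Then $W\in\mathcal F$. For $z\in W$, the set $D=\{v:z\to v\}$ is in $\mathcal F$, and so is $D$ minus the cell of $z$. It therefore suffices to show that all members of $\mathcal F$ have labels in $H$.

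Suppose not. Among the members with label outside $H$, let $Y$ minimize $g$. Then $g(Y)>2\theta$. Call a member of $\mathcal F$ *cheap* if its value is less than $g(Y)$. Cheap members have labels in $H$, and $W$ is cheap. In particular, $\emptyset\ne Y\ne W$.

*Some $u\in Y$ lies in no cheap subset of $Y$.* Suppose otherwise. For each $u\in Y$, let $X_u$ minimize $g$ over the members $X$ with $u\in X\subseteq Y$, so that $X_u$ is cheap. For any member $X\subseteq Y$ we have $g(X\cup X_u)\ge g(X_u)$, and hence $g(X\cap X_u)\le g(X)$. So every intersection of one or more of the sets $X_u$ is cheap. Their union is $Y$, and inclusion–exclusion gives $\gamma(Y)\in H$, a contradiction.

*Some $v\in W\setminus Y$ lies in every cheap superset of $Y$.* Suppose otherwise. For each $v\in W\setminus Y$, let $X_v$ minimize $g$ over the members that contain $Y$ and avoid $v$, so that $X_v$ is cheap. For any member $X\supseteq Y$ we have $g(X\cap X_v)\ge g(X_v)$, and hence $g(X\cup X_v)\le g(X)$. So every union of one or more of the sets $X_v$ is cheap. Since $\gamma(W)\in H$, all intersections of the sets $W\setminus X_v$ have labels in $H$. The union of these sets is $W\setminus Y$. Inclusion–exclusion gives $\gamma(W\setminus Y)\in H$, and thus $\gamma(Y)\in H$, again a contradiction.

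The closed set $Y$ contains $u$ and not $v$. Hence some $X_0$ with $g(X_0)\le\theta$ contains $u$ and not $v$. The set $X=X_0\cap W$ belongs to $\mathcal F$, and $g(X)\le2\theta$ by submodularity and nonnegativity. By the choice of $u$ and $v$, neither $X\cap Y$ nor $X\cup Y$ is cheap. Therefore
$$g(X)\ge g(X\cap Y)+g(X\cup Y)-g(Y)\ge g(Y)>2\theta,$$
a contradiction. Q.E.D.

We will have to choose points before knowing at which cost $\theta$ they will be used. The next lemma provides one choice that works for all costs.

**LEMMA 3.** *Suppose the labels of the $\theta_0$-cells generate $\Gamma$. There is $P\subseteq\Omega$ with $|P|\le L$ such that, whenever $P\subseteq W\subseteq\Omega$, the set*
$$\{\gamma(Y):Y\subseteq W,\ g(Y)\le2\max\{\theta_0,g(W)\}\}$$
*generates $\Gamma$.*

PROOF. For each prime $p$ dividing $|\Gamma|$, the quotient $\Gamma/p\Gamma$ is a vector space over $\mathbb F_p$. Denote its dimension by $r_p$, and note that $\sum_pr_p\le L$. Select $r_p$ of the $\theta_0$-cells whose labels form a basis of this space.

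Now increase $\theta$. The partition is refined finitely many times. At each refinement, the label of a selected cell is the sum of the labels of its parts. Because the determinant is multilinear, we can select one part of each selected cell so that the labels again form a basis. After the last refinement, put one point of each selected cell into $P$. Do this for every $p$.

For every $\theta\ge\theta_0$, the labels of the $\theta$-cells meeting $P$ span each $\Gamma/p\Gamma$. They generate $\Gamma$, since a proper subgroup lies in a subgroup of some prime index $p$, and that subgroup contains $p\Gamma$. Apply Lemma 2 with $\theta=\max\{\theta_0,g(W)\}$. Q.E.D.

## 4. The Bound on the Number of Seeds

In this section $f$ and $U$ are as in Theorem 2.

### 4.1. Closures and Classes

For $A\subseteq U$, let $\operatorname{cl}(A)$ be the smallest minimizer of $f$ among the sets containing $A$. The *gap* of $A$ is
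$$a(A)=-f(\operatorname{cl}(A)).$$
It is nonnegative because $f(U)=0$. Theorem 2 asks for a small set of gap zero.

Two elements $y,z\notin\operatorname{cl}(A)$ lie in the same *class over $A$* if $\operatorname{cl}(A+y)=\operatorname{cl}(A+z)$. When $A$ is fixed, the *excess* of a set $S\supseteq A$ is
$$e(S)=f(S)+a(A)\ge0.$$
Being nonnegative and submodular, the excess satisfies $e(S\cup S')\le e(S)+e(S')$.

**LEMMA 4.**

1. *If $A\subseteq\operatorname{cl}(A')$, then $\operatorname{cl}(A)\subseteq\operatorname{cl}(A')$.*
2. *If $y$ and $z$ lie in different classes over $A$, then one of $\operatorname{cl}(A+y)$ and $\operatorname{cl}(A+z)$ contains exactly one of them.*
3. *If $A\subseteq A'$, then $\operatorname{cl}(A')\setminus\operatorname{cl}(A)$ is a union of classes over $A$. So is each class over $A'$.*

PROOF. We have $f(\operatorname{cl}(A)\cup\operatorname{cl}(A'))\ge f(\operatorname{cl}(A'))$. Submodularity gives $f(\operatorname{cl}(A)\cap\operatorname{cl}(A'))\le f(\operatorname{cl}(A))$. In part 1 this intersection contains $A$, so it equals $\operatorname{cl}(A)$.

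For part 2, if both closures contained both elements, they would be equal by part 1.

For part 3, let $y$ and $z$ lie in one class over $A$. If $y\in\operatorname{cl}(A')$, then $z\in\operatorname{cl}(A+y)\subseteq\operatorname{cl}(A')$. This proves the first assertion. Applying it with $A'+y$ and with $A'+z$ gives $z\in\operatorname{cl}(A'+y)$ and $y\in\operatorname{cl}(A'+z)$. These two closures are then equal, which proves the second. Q.E.D.

We prove Theorem 2 by induction on $|\Gamma|$. For the trivial group, (5) shows that $A=\emptyset$ works. Let $|\Gamma|\ge2$.

Suppose that, for some $A$ with $|A|\le\ell$, the labels of the classes over $A$ generate a proper subgroup $\Gamma'$. Take these classes as a new ground set. Give each collection of classes the $f$-value of its union with $\operatorname{cl}(A)$. This instance satisfies the hypotheses of Theorem 2 for $\Gamma'$, so induction provides at most $k(\Gamma')$ seed classes. Let $A'$ consist of $A$ and one element from each seed class. By Lemma 4, $\operatorname{cl}(A')$ consists of $\operatorname{cl}(A)$ and a collection of classes that includes the seed classes. Hence $a(A')=0$. By (1) we have $k(\Gamma')\le(L-1)\ell$, so $|A'|\le k(\Gamma)$ and we are done.

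We are also done if some set of size at most $\ell$ has gap zero. It remains to show that the following is impossible:

> **(∗)** For every $A\subseteq U$ with $|A|\le\ell$, the gap $a(A)$ is positive and the labels of the classes over $A$ generate $\Gamma$.

We assume (∗) for the rest of the section.

### 4.2. Disjoint Regions and the Decay of the Gap

**LEMMA 5.** *Let $d\ge1$ and $|A|+dL\le\ell$. There are sets $G_1,\dots,G_d$ with the following properties. Each $G_i$ is a union of between one and $L$ sets $\operatorname{cl}(A+z)$ with $z\notin\operatorname{cl}(A)$. Each region*
$$\Omega_i=G_i\setminus\Big(\operatorname{cl}(A)\cup\bigcup_{j\ne i}G_j\Big)$$
*is a union of classes over $A$ whose labels generate $\Gamma$.*

PROOF. We build sets $Z_1,\dots,Z_d$, initially empty, and denote their union by $Z$. Let $\Gamma_i$ be the subgroup generated by the labels of the classes over $A$ that meet $Z_i$. Call $z$ a *candidate* if $z\notin\operatorname{cl}(A\cup Z)$ and the label of its class over $A$ lies outside some $\Gamma_i$.

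A candidate exists as long as some $\Gamma_i\ne\Gamma$. Indeed, by (∗) some class over $A\cup Z$ has its label outside $\Gamma_i$. By Lemma 4 it is a union of classes over $A$, and one of these also has its label outside $\Gamma_i$.

Choose a candidate $z$ for which $\operatorname{cl}(A+z)$ is inclusion-maximal. Add it to a set $Z_i$ whose subgroup does not contain the label of its class. This at least doubles $|\Gamma_i|$. Hence $|Z_i|\le L$ throughout, which justifies the use of (∗). The process ends with $\Gamma_i=\Gamma$ for all $i$.

Suppose $z$ was chosen before $z'$. Then $z'\notin\operatorname{cl}(A+z)$, because $z'$ was a candidate after $z$ entered $Z$. The set of candidates only shrinks, so $z'$ was also a candidate when $z$ was chosen. If $z\in\operatorname{cl}(A+z')$, then $\operatorname{cl}(A+z)\subsetneq\operatorname{cl}(A+z')$, contrary to the choice of $z$. Thus also $z\notin\operatorname{cl}(A+z')$.

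Put $G_i=\bigcup_{z\in Z_i}\operatorname{cl}(A+z)$. By Lemma 4, $\Omega_i$ is a union of classes over $A$. By the preceding paragraph it contains $Z_i$. Q.E.D.

**LEMMA 6.** *If $|A|+\tau\le\ell$, then some $z$ satisfies $a(A+z)\le\big(1-\frac1{3\tau}\big)a(A)$.*

PROOF. Let
$$\rho=\max_{z\notin\operatorname{cl}(A)}e(\operatorname{cl}(A+z))=\max_{z\notin\operatorname{cl}(A)}\big(a(A)-a(A+z)\big).$$
Apply Lemma 5 with $d=\sigma$. Then $e(G_i)\le L\rho$ for each $i$.

We first bound the excess of the overlap of the sets $G_i$. Put $K_0=J_0=\operatorname{cl}(A)$, and let
$$K_i=K_{i-1}\cup G_i,\qquad J_i=J_{i-1}\cup(K_{i-1}\cap G_i).$$
Then
$$e(K_i)+e(J_i)\le e(K_i)+e(K_{i-1}\cap G_i)+e(J_{i-1})\le e(K_{i-1})+e(J_{i-1})+e(G_i).$$
So $J=J_\sigma$ satisfies $e(J)\le\tau\rho$. The set $J$ consists of $\operatorname{cl}(A)$ and the elements that lie in at least two of the $G_i$. Hence $G_i\setminus J=\Omega_i$.

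For each $i$, apply Lemma 2 on the ground set $G_i\setminus\operatorname{cl}(A)$, with $W$ equal to the whole ground set. Use $g(Y)=e(\operatorname{cl}(A)\cup Y)$ and $\theta=L\rho$, and replace the labels outside $\Omega_i$ by $0$. For each $y$ in this ground set, $\operatorname{cl}(A+y)$ lies in $G_i$ and has excess at most $\rho$. By Lemma 4(2), each class in $\Omega_i$ is therefore a union of $\theta$-cells. Lemma 2 shows that
$$R_i=\{\gamma(Y\cap\Omega_i):\ Y\subseteq G_i\setminus\operatorname{cl}(A),\ e(\operatorname{cl}(A)\cup Y)\le2L\rho\}$$
generates $\Gamma$. It also contains $0$.

By Lemma 1 we can choose such sets $Y_1,\dots,Y_\sigma$ so that $S=J\cup Y_1\cup\dots\cup Y_\sigma$ has label $\gamma(U)$. By (5),
$$a(A)\le e(S)\le\tau\rho+2\sigma L\rho=3\tau\rho.\qquad\text{Q.E.D.}$$

### 4.3. Completing the Proof of Theorem 2

Let
$$\eta=\min\{a(P):P\subseteq U,\ |P|\le2\tau\}.$$
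By (∗), $\eta>0$. Start with a set attaining this minimum and apply Lemma 6 a total of $h$ times. We obtain $A$ with $|A|\le2\tau+h=\ell-2\tau$ and
$$\varepsilon:=a(A)\le\eta\exp\Big(-\frac h{3\tau}\Big)\le\frac{\eta}{9\tau^2}. \tag{6}$$
From now on, excesses and classes refer to this $A$. Every set $\operatorname{cl}(A+z)$ has excess at most $\varepsilon$.

*The regions.* Apply Lemma 5 with $d=2\sigma$. Let $K=\bigcup_iG_i$ and $\theta_0=2\tau\varepsilon$. For $Y\subseteq\Omega_i$ define
$$g_i(Y)=e\big((K\setminus\Omega_i)\cup Y\big).$$
This is a nonnegative submodular function on $2^{\Omega_i}$.

The set $K$ is a union of at most $2\tau$ sets $\operatorname{cl}(A+z)$. The set $K\setminus\Omega_i=\bigcup_{j\ne i}G_j$ is a union of at most $2\tau-1$ of them. Moreover, $\operatorname{cl}(A+y)\subseteq K$ for $y\in\Omega_i$. Hence
$$e(K)\le\theta_0,\qquad g_i(\emptyset)\le\theta_0,\qquad g_i\big(\operatorname{cl}(A+y)\cap\Omega_i\big)\le\theta_0\quad(y\in\Omega_i). \tag{7}$$
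By the last inequality and Lemma 4(2), each class in $\Omega_i$ is a union of $\theta_0$-cells of $g_i$. The labels of these cells therefore generate $\Gamma$. Let $P_i\subseteq\Omega_i$ be the set provided by Lemma 3, and let $P=\bigcup_iP_i$. Then $|P|\le2\tau$.

*A set of low value.* Put $F=\operatorname{cl}(P)\cap K$. Since $a(P)\ge\eta$, submodularity and (7) give
$$f(F)\le f(\operatorname{cl}(P))+e(K)-e(\operatorname{cl}(P)\cup K)\le-\eta+\theta_0. \tag{8}$$
Let $W_i=F\cap\Omega_i$, which contains $P_i$, and let $\beta_i=g_i(W_i)$. Number the regions so that $\beta_1\le\dots\le\beta_{2\sigma}$.

*Correcting the label.* By Lemma 3 and (7), each set
$$R_i=\{\gamma(Y):Y\subseteq W_i,\ g_i(Y)\le2\beta_i+2\theta_0\}$$
generates $\Gamma$ and contains $0$. Put $Y_i=\emptyset$ for $i>\sigma$. For $i\le\sigma$, use Lemma 1 to choose $Y_i\subseteq W_i$ with $g_i(Y_i)\le2\beta_i+2\theta_0$ so that
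$$S=\Big(F\setminus\bigcup_i\Omega_i\Big)\cup\bigcup_iY_i$$
has label $\gamma(U)$.

*The cost of the correction.* We pass from $F$ to $S$ by replacing $W_i$ with $Y_i$, one region at a time. Let $X\subseteq K$ be the current set before step $i$, so that $X\cap\Omega_i=W_i$. Submodularity for $X$ and $(K\setminus\Omega_i)\cup Y_i$ gives
$$f\big((X\setminus\Omega_i)\cup Y_i\big)-f(X)\le g_i(Y_i)-g_i(W_i).$$
The right side is at most $2\theta_0+\beta_i$ for $i\le\sigma$, and at most $\theta_0-\beta_i$ for $i>\sigma$. Summing these bounds and using (8), we get
$$f(S)\le-\eta+(1+3\sigma)\theta_0+\sum_{i\le\sigma}\beta_i-\sum_{i>\sigma}\beta_i .$$
By the numbering of the regions, the first sum is at most the second. Also $(1+3\sigma)\theta_0\le8\tau^2\varepsilon$, which is at most $8\eta/9$ by (6). Thus $f(S)<0$ although $\gamma(S)=\gamma(U)$, contradicting (5). So (∗) is impossible, and Theorem 2 follows. Q.E.D.

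## 5. The Seed Algorithm Solving the Congruency-Constrained Problems

Write $k=k(\Gamma)$. The algorithm is the enumeration procedure of Nägele et al. (2019), run with $k$ seeds on each side.

1. For each pair of disjoint sets $A,B\subseteq V$ of size at most $k$, find the smallest minimizer of (4), if (4) is feasible.
2. Among the sets found that have label $r$, return one of least value. If there is none, report that CCSM is infeasible.

**THEOREM 3.** *The seed algorithm solves CCSM with at most $(n+1)^{2k}$ unconstrained submodular minimizations. Step 1 lists every inclusion-minimal optimal solution, for all targets $r$ at once. For fixed $\Gamma$ the running time is strongly polynomial.*

PROOF. There are at most $(n+1)^k$ choices for each of $A$ and $B$, and Step 1 does not depend on $r$. By Theorem 1, every inclusion-minimal optimal solution is found in Step 1. Step 2 returns only feasible sets. Q.E.D.

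For the congruency-constrained minimum cut problem, each minimization is one minimum $s,t$-cut computation, with $A$ merged into $s$ and $B$ merged into $t$.

### 5.1. Solving the Modular Rayleigh Problem

Given one seed node on each side, the DRR algorithm of Hochbaum (2013) finds the least ratio in (2), without the congruence, in time $O(T(n,m))$. A set of seeds is handled by merging it into one node and adding up its node weights.

**COROLLARY 1.** *With $k=k(\mathbb Z_M)$, problem (2) is solvable exactly in time $O\big((n+1)^{2k+2}\,T(n,m)\big)$.*

PROOF. The congruence reads $(b_1+b_2)q(S)\equiv b_1q(V)\pmod M$, so it has the form $\gamma(S)=r$. For every $\lambda$, the function
$$f_\lambda(S)=(1+b)^2C(S,\bar S)-\lambda\big(q(S)+b^2q(\bar S)\big)$$
is submodular.

For each pair of disjoint nonempty seed sets of size at most $k+1$, compute the optimal seeded ratio $\lambda$. One more minimum cut gives the smallest seeded minimizer of $f_\lambda$. Among these sets, return one that satisfies the congruence and has least ratio.

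To prove correctness, suppose (2) is feasible with optimum $\lambda^*$. Choose $s$ inside and $t$ outside an optimal set. On the ring family $\{S:s\in S,\ t\notin S\}$, the minimum of $f_{\lambda^*}$ subject to the congruence is $0$. By Theorem 1, an inclusion-minimal set $S^*$ attaining it is the smallest minimizer of $f_{\lambda^*}$ for some seeds $A+s$ and $B+t$. The minimum for these seeds is $0$ and all denominators are positive, so their optimal ratio is $\lambda^*$. The procedure therefore finds $S^*$. Q.E.D.

### 5.2. Solving Integer Programs on Difference Constraints

The reduction below is that of Nägele et al. (2024). We include it for completeness.

**COROLLARY 2.** *For fixed $\Gamma$, problem (3) is solvable in polynomial time whenever its linear relaxation, without the congruence, has an optimal solution.*

PROOF. The constraint matrix is totally unimodular, so we can compute an integer optimum $\mathbf x^0$ of the relaxation. Let $\mathbf x$ be feasible for (3), and put $\mathbf v=\mathbf x-\mathbf x^0$.

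Suppose some $v_i\ge|\Gamma|$, and consider the sets $\{i:v_i\ge j\}$ for $j=1,\dots,|\Gamma|$. By the pigeonhole principle on partial sums, a nonempty subsequence of them has total label $0$. Let $\mathbf z$ be the sum of the corresponding indicator vectors. Then $z_0=0$, and each $z_i-z_j$ lies between $0$ and $v_i-v_j$. Hence both $\mathbf x^0+\mathbf z$ and $\mathbf x-\mathbf z$ satisfy the difference constraints. The optimality of $\mathbf x^0$ gives $\mathbf c^T\mathbf z\ge0$. So $\mathbf x-\mathbf z$ is feasible for (3), costs no more than $\mathbf x$, and is closer to $\mathbf x^0$ in the $\ell_1$ norm. The case $v_i\le-|\Gamma|$ is symmetric.

We may therefore add the bounds $|x_i-x_i^0|\le|\Gamma|-1$. Encode $\mathbf x$ by the set of pairs $(i,j)$ with $2-|\Gamma|\le j\le x_i-x_i^0$. The solutions of the difference constraints and bounds form a ring family on $n(2|\Gamma|-2)$ elements, given by explicit implications. Up to constants, both the cost and the label are additive over these elements. Theorem 3 applies. Q.E.D.

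### 5.3. The Dependence on the Modulus

A standard hidden-set argument shows that the exponent must grow linearly with $M$.

**LEMMA 7.** *Let $n\ge M\ge2$. A deterministic algorithm for CCSM over $\mathbb Z_M$ needs at least $\binom n{M-1}-1$ value queries in the worst case.*

PROOF. Use the constraint $|S|\equiv M-1\pmod M$, and let $f_0(S)=\min\{|S|,M-1\}$. For $|X|=M-1$, let $f_X$ equal $f_0$ except that $f_X(X)=M-2$. If $S$ is incomparable with $X$, the submodular inequality of $f_0$ for $X$ and $S$ has slack
$$\min\{|S|,M-1\}-|S\cap X|\ge1.$$
So $f_X$ is submodular, and $X$ is its only optimal feasible set. If the algorithm, run on $f_0$, leaves two such sets $X$ and $X'$ unqueried, it fails on $f_X$ or on $f_{X'}$. Q.E.D.

## 6. Conclusions

In submodular minimization, a constraint in a fixed finite abelian group can be replaced by a bounded number of seeds. The restriction to prime power moduli in earlier work is therefore unnecessary. In particular, the discrete Rayleigh ratio problem remains solvable by polynomially many parametric cuts when orthogonality is required modulo any fixed integer.

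The results classify the complexity of these problems, and the number of seeds in (1) is too large for practical use. We claim no approximation guarantee for normalized cut from a fixed modulus. We leave open whether $M-1$ seeds on each side suffice for every modulus, as they do for prime powers.

## References

Artmann S, Weismantel R, Zenklusen R (2017) A strongly polynomial algorithm for bimodular integer linear programming. *Proc. 49th ACM Sympos. Theory Comput.*, 1206–1219.

Barrington DAM, Beigel R, Rudich S (1994) Representing Boolean functions as polynomials modulo composite numbers. *Comput. Complexity* 4:367–382.

Brakensiek J, Gopi S, Guruswami V (2019) CSPs with global modular constraints: Algorithms and hardness via polynomial representations. *Proc. 51st ACM Sympos. Theory Comput.*, 590–601.

Gallo G, Grigoriadis MD, Tarjan RE (1989) A fast parametric maximum flow algorithm and applications. *SIAM J. Comput.* 18(1):30–55.

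Goemans MX, Ramakrishnan VS (1995) Minimizing submodular functions over families of sets. *Combinatorica* 15(4):499–513.

Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization* (Springer, Berlin).

Hochbaum DS (2013) A polynomial time algorithm for Rayleigh ratio on discrete variables: Replacing spectral techniques for expander ratio, normalized cut, and Cheeger constant. *Oper. Res.* 61(1):184–198.

Iwata S, Fleischer L, Fujishige S (2001) A combinatorial strongly polynomial algorithm for minimizing submodular functions. *J. ACM* 48(4):761–777.

Nägele M, Zenklusen R (2020) A new contraction technique with applications to congruency-constrained cuts. *Math. Programming* 183:455–481.

Nägele M, Sudakov B, Zenklusen R (2019) Submodular minimization under congruency constraints. *Combinatorica* 39(6):1351–1386.

Nägele M, Santiago R, Zenklusen R (2024) Congruency-constrained TU problems beyond the bimodular case. *Math. Oper. Res.* 49(3):1303–1348.

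Nägele M, Nöbel C, Santiago R, Zenklusen R (2025) Advances on strictly $\Delta$-modular IPs. *Math. Programming* 210:731–760.

Padberg MW, Rao MR (1982) Odd minimum cut-sets and $b$-matchings. *Math. Oper. Res.* 7(1):67–80.

Schrijver A (2000) A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *J. Combin. Theory Ser. B* 80(2):346–355.
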